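\documentclass[envcountsect, envcountsame]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\ensuremath{\mathbf{E}}}
\newcommand{\vbl}{\ensuremath{{\rm vbl}}}

\begin{document}
\pagestyle{headings}
\title{Unsatisfiable Linear $k$-CNFs, by Two Union Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
  In a {\em linear} CNF formula, no pair of variables appears together
  in more than one clause. Scheder proved in 2007 that unsatisfiable
  linear $k$-CNFs exist for all $k$, and that the least number $f(k)$
  of clauses in such a formula lies in $\Omega(k2^k) \cap
  O(k^44^k)$. We give a short, self-contained proof of this theorem in
  the form $\frac{1}{2k}(9/4)^{k-1} < f(k) \leq k^44^k$, for all $k
  \geq 1$. Each inequality takes one random experiment and a union
  bound. The lower bound comes from a single random partial assignment
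  and needs neither the Lov\'{a}sz Local Lemma nor any information
  about degrees. The upper bound is the known random choice of signs,
  applied to an integer grid in place of a hypergraph obtained from a
  packing argument or a finite field. Sharper bounds on $f(k)$ have
  been known since 2008; our aim is a simpler proof.
\end{abstract}

\section{Introduction}

A {\em literal} is a Boolean variable $x$ or its negation $\bar{x}$. A
{\em clause} is a set of literals over distinct variables, and
$\vbl(C)$ denotes the set of variables of the clause $C$. A {\em
  $k$-CNF} is a finite set of clauses with $k$ literals each. A {\em
  partial assignment} gives values in $\{0,1\}$ to some of the
variables, so that each literal becomes true, becomes false, or
remains unset. It {\em satisfies} a clause if it makes one of its
literals true. A formula is {\em satisfiable} if some assignment
satisfies all of its clauses.\\

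A formula $F$ is {\em linear} if distinct clauses of $F$ never share
two variables, whatever their signs. In other words, {\em two
  variables determine a clause}: for $x \ne y$, at most one $C \in F$
has $x,y \in \vbl(C)$. We write $f(k)$ for the least number of clauses
in an unsatisfiable linear $k$-CNF.\\

\textbf{Example:} The $3$-CNF
$\{\{x,y,z\},\{\bar{x},u,v\},\{\bar{y},\bar{u},w\}\}$ is linear. It
ceases to be so if we add the clause $\{x,\bar{y},t\}$.

\subsection*{Previous Results}

Porschen, Speckenmeyer and Randerath~\cite{psr} asked for which $k$
there are unsatisfiable linear $k$-CNFs. Scheder~\cite{scheder07} and,
independently, Porschen, Speckenmeyer and Zhao~\cite{psz} showed by
induction that they exist for every $k$. The formulas so obtained have
tower-like size. Scheder~\cite{scheder07} also proved $f(k) \in
\Omega(k2^k) \cap O(k^44^k)$. For the upper bound he puts random signs
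on a greedily packed linear hypergraph. For the lower bound he applies
the Lov\'{a}sz Local Lemma about $k$ times in succession, keeping
track of the clauses that shrink on the way.\\

Later proofs~\cite{scheder08,scheder10,cgh} follow the treatment of
linear hypergraphs by Erd\H{o}s and Lov\'{a}sz~\cite{erdos-lovasz},
and determine $f(k)$ up to a polynomial factor. The best bounds we
know of are those of~\cite{scheder10},
$$
\frac{4^k}{8e^2k^2} < f(k) \leq 4k^24^k \ .
$$
Here the upper bound uses a hypergraph defined by a Vandermonde system
over a finite field, after Kuzjurin~\cite{kuzjurin} and Kostochka and
R\"{o}dl~\cite{kostochka-rodl}. The lower bounds in these papers take
three steps. One deletes literals of high degree, applies the Local
Lemma to the shortened formula, and converts the resulting supply of
high-degree variables into a bound on the number of clauses. Counting
arguments like those of Wanless and Wood~\cite{wanless-wood} can stand
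in for the Local Lemma, but they are inductive too, and the other two
steps remain. Scheder~\cite{scheder08} asked whether a good lower
bound can be had without the Local Lemma.

\subsection*{Our Contribution}

We prove the theorem of~\cite{scheder07} in the following explicit
form.

\begin{theorem}
  For every $k \geq 1$ there is an unsatisfiable linear $k$-CNF, and
  $$
  \frac{1}{2k}\left(\frac{9}{4}\right)^{k-1} < f(k) \leq k^4 4^k \ .
  $$
  In particular, $f(k) \in \Omega(k2^k) \cap O(k^44^k)$.
\label{theorem-main}
\end{theorem}

The main simplification is in the lower bound
(Section~\ref{section-lower}). We set most of the variables at random
and show that, with positive probability, every clause not yet
satisfied has an unset variable to itself. One union bound replaces
all three steps above. The resulting bound is exponentially larger
than that of~\cite{scheder07}, though smaller than those
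of~\cite{scheder08,scheder10,cgh} for large $k$. We know of no earlier
occurrence of this argument, but its ingredients have a history. A
random first attempt followed by a repair goes back to
Beck~\cite{beck78} (see also Radhakrishnan and Srinivasan~\cite{rs}),
and so does leaving variables unset for a second
phase~\cite{beck91}. Counting small configurations by letting two
vertices determine an edge is standard for linear hypergraphs; see for
example~\cite{dlr}.\\

For existence and the upper bound (Sections~\ref{section-grid}
and~\ref{section-upper}) the gain is more modest. The random choice of
signs is taken from~\cite{scheder07,scheder10}, and appears in greedy
form in~\cite{cgh}. What we remove is the work of finding a dense
linear hypergraph. The standard design of lines over a finite field is
still dense enough when written down over the integers, and it gives
exactly $k^44^k$. The same formula also yields the theorem
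of~\cite{scheder07} on partial satisfaction
(Section~\ref{section-partial}). The proof of
Theorem~\ref{theorem-main} relies on none of the cited results.

\section{Preliminaries}
\label{section-grid}

Our clauses will be the points of an $N \times N$ grid, and our
variables will be lines in $k$ fixed directions. Given $k, N \geq 1$,
take the $n := k^2N$ variables $x_{i,j}$ with $0 \leq i < k$ and $1
\leq j \leq kN$. For $a,b \in \{1,\dots,N\}$ let
$$
S_{a,b} := \left\{x_{0,a},\ x_{1,a+b},\ x_{2,a+2b},\ \dots,\
  x_{k-1,a+(k-1)b}\right\} \ .
$$
If $S_{a,b}$ and $S_{a',b'}$ share two variables, then $a+ib = a'+ib'$
holds for two values of $i$, so $b = b'$ and $a = a'$.\\

The {\em random grid formula} $G(k,N)$ has, for each of the $N^2$
points $(a,b)$, a clause on the variables $S_{a,b}$. All signs are
chosen uniformly and independently. By what we just saw, $G(k,N)$ is
always a linear $k$-CNF. A fixed assignment to the $n$ variables
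violates the clause of each point with probability $2^{-k}$,
independently for different points.

\section{Unsatisfiable Linear $k$-CNFs and NP-hardness}
\label{section-upper}

\begin{theorem}
  For every $k \geq 1$, some linear $k$-CNF with at most $k^44^k$
  clauses is unsatisfiable.
\label{theorem-upper}
\end{theorem}

\textbf{Proof.} Take $N = k^22^k$, so that $N^2 = 2^kn = k^44^k$. A
union bound over the $2^n$ assignments gives
$$
\Pr\left(G(k,N) \textnormal{ is satisfiable}\right) \leq
2^n\left(1-2^{-k}\right)^{2^kn} \leq \left(\frac{2}{e}\right)^n < 1 \ .
$$
So some choice of signs makes the formula unsatisfiable. $\hfill\Box$\\

For $k=0$, the formula consisting of the empty clause is linear and
unsatisfiable. Thus such formulas exist for all $k \geq 0$.\\

Porschen, Speckenmeyer and Randerath~\cite{psr} proved that if $k \geq
3$ and some linear $k$-CNF is unsatisfiable, then deciding the
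satisfiability of linear $k$-CNFs is NP-complete. As
in~\cite{scheder07}, Theorem~\ref{theorem-upper} therefore gives
NP-completeness for every $k \geq 3$.

\section{Partial Satisfaction in Linear $k$-CNFs}
\label{section-partial}

On average, an assignment violates a $2^{-k}$ fraction of the clauses
of a $k$-CNF. On a larger grid, the signs can be chosen so that no
assignment does much better. This section is not needed for
Theorem~\ref{theorem-main}. Its proof is that of~\cite{scheder07},
with the exponential moment behind Chernoff's inequality written out.

\begin{theorem}[Scheder~\cite{scheder07}]
  Let $k \geq 1$ and $0 < \delta < 1$. There is a nonempty linear
  $k$-CNF $F$ in which every assignment violates at least
  $(1-\delta)2^{-k}|F|$ clauses.
\end{theorem}

\textbf{Proof.} For $k=1$ take $\{\{x\},\{\bar{x}\}\}$. For $k \geq 2$
the sets $S_{a,b}$ are distinct, so $G(k,N)$ has exactly $N^2$
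clauses. Put $\epsilon := \delta/2$, choose $N \geq
k^22^k/\epsilon^2$, and let $\mu := 2^{-k}N^2$. Then $n \leq
\epsilon^2\mu$. If $u(\alpha)$ is the number of clauses violated by
the assignment $\alpha$, then
$$
\E\Big[\sum_\alpha (1-\epsilon)^{u(\alpha)}\Big] =
2^n\left(1-\epsilon2^{-k}\right)^{N^2} \leq e^{n-\epsilon\mu} \leq
e^{-\epsilon(1-\epsilon)\mu} \ .
$$
Fix signs for which the sum, and hence each of its terms, is at most
$e^{-\epsilon(1-\epsilon)\mu}$. Since $1-\epsilon \geq
e^{-\epsilon/(1-\epsilon)}$, every $\alpha$ has $u(\alpha) \geq
(1-\epsilon)^2\mu \geq (1-\delta)\mu$. $\hfill\Box$

\section{Lower Bounds}
\label{section-lower}

A random total assignment cannot take a union bound beyond $2^k$
clauses. We therefore leave some variables unset, which makes it
exponentially less likely that a clause is falsified. The danger is
now that the remaining clauses compete for the unset variables. A
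clause with two unset variables can lose both only if it is the middle
of a path of three remaining clauses. In a linear formula with $m$
clauses, the number of such paths is quadratic in $m$ rather than
cubic.

\begin{theorem}
  Let $k \geq 1$. Every linear $k$-CNF with $m \leq
  \frac{1}{2k}(9/4)^{k-1}$ clauses is satisfiable.
\label{theorem-lower}
\end{theorem}

\textbf{Proof.} Write $t := km(4/9)^{k-1}$, so that $t \leq
1/2$. Independently for each variable, set it to $0$ with probability
$4/9$, set it to $1$ with probability $4/9$, and otherwise leave it
unset. Call a clause {\em open} if none of its literals is
true. Consider two events:
\begin{itemize}
\item[(A)] Some clause has at least $k-1$ false literals.
\item[(B)] Some open clause $C$ has two variables $x \ne y$, each of
  which also occurs in an open clause other than $C$.
\end{itemize}
If neither occurs, then every open clause has at least two unset
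variables, and one of them occurs in no other open clause. Set that
variable so as to satisfy the clause. Doing this for all open clauses
satisfies the formula.\\

There are $km$ ways to choose a clause and $k-1$ of its literals, so
$\Pr(\textnormal{A}) \leq t$.\\

If (B) occurs, let $D$ and $D'$ be open clauses other than $C$ with $x
\in \vbl(D)$ and $y \in \vbl(D')$. By linearity $D \ne D'$. There are
$km$ choices for the pair $(D,x)$ and $km$ choices for $(D',y)$, {\em
  and then $x$ and $y$ determine $C$}. For each choice, the three
clauses pairwise share at most one variable, so together they contain
at least $3k-3$ variables. For all three to be open, each of these
variables must avoid a prescribed value, which it does with
probability $5/9$. Since $(5/9)^3 = 125/729 < 144/729 = (4/9)^2$,
$$
\Pr(\textnormal{B}) \leq (km)^2\left(\frac{5}{9}\right)^{3(k-1)} \leq
(km)^2\left(\frac{4}{9}\right)^{2(k-1)} = t^2 \ .
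$$
As $t + t^2 \leq 3/4$, with positive probability neither event
occurs. $\hfill\Box$\\

Theorems~\ref{theorem-upper} and~\ref{theorem-lower} are the two
inequalities of Theorem~\ref{theorem-main}. The lower bound equals
$k2^k \cdot \frac{2}{9k^2}(9/8)^k$, and the second factor tends to
infinity. Hence $f(k) \in \Omega(k2^k)$, and
Theorem~\ref{theorem-main} is proved.

\section{Conclusion}

Both bounds come from the fact that two variables determine a
clause. For the upper bound, a grid realizes this with quadratically
many clauses in the number of variables. For the lower bound, it saves
a factor of about $m$ in the number of paths of three clauses.\\

The bound of~\cite{scheder10} from above is within easy reach. Take a
prime $N$ between $k2^k$ and $2k2^k$, and read the second index of
$x_{i,j}$ modulo $N$. The formula stays linear and has only $kN \leq
2^{-k}N^2$ variables, so the same union bound gives $f(k) \leq
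4k^24^k$. From below, our argument stops short of $4^k$. With a
probability $q$ in place of $4/9$, the base of the exponential is
$\min\{q^{-1},(1-q)^{-3/2}\}$, whose maximum is about $2.32$. It would
be interesting to know whether a single union bound can reach
$4^k/{\rm poly}(k)$. Our signs are also random, so we do not address
the problem, posed in~\cite{scheder10}, of constructing explicit
unsatisfiable linear $k$-CNFs of singly exponential size.

\end{document}
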